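\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nobreak\smallskip\noindent}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}\ }
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bt}{\beta}
\newcommand{\sig}{\sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Asymptotic Level Spacing Of The $q$-Laguerre Ensemble:\\
The Coulomb Fluid Under Weak Confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the large $s$ behaviour of the probability $E_\bt(0,s)$ that $(0,s)$ contains no level of the infinite $q$-Laguerre ensemble, for fixed $0<q<1$, $\alpha>-1$ and every $\bt>0$. The expansion of $\ln E_\bt$ begins with $(\ln s)^3$ and is carried through order $\ln s$, with error $O(\ln\ln s)$ for rational $\bt$ and $o(\ln s)$ otherwise. The coefficient of $\ln s$ contains a log-periodic function and the free energy of a crystal, which we evaluate in closed form for $\bt=2$. The main step is a proof of Dyson's Coulomb Fluid approximation for all weakly confining potentials generated by attracting charges on the negative axis: it gives $s\,\partial_s\ln E_\bt$ with an error bounded in terms of $\alpha$ and $\bt$ alone. We also show, for any weight on the line with finite moments, that the gap probabilities of fixed bounded intervals stay away from zero as the number of levels grows exactly when the polynomials are not dense in the weighted $L^\bt$ space.
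\end{abstract}

\newpage

\head{Introduction}
The chance that a long stretch of a random matrix spectrum is free of levels was computed by Dyson \cite{Dyson}, who replaced the levels by a charged fluid and found the cost in free energy of emptying the interval. Chen and Manning \cite{CM} carried this argument to the hard edge of the Laguerre ensemble, where it could be tested at $\bt=2$ against the work of Tracy and Widom \cite{TW}. For that ensemble the asymptotics are now proved for all $\bt>0$. Ram\'irez, Rider and Zeitouni \cite{RRZ} obtained them up to a constant factor, and Liu and Zhang \cite{LZ} have recently found the constant.

Much less is known when the potential grows slowly. The $q$-Laguerre ensemble, whose potential grows like $(\ln x)^2$, was introduced in \cite{CIM} as a model of disordered conductors. At $\bt=2$ its levels do not crowd together as their number increases, which reflects the indeterminacy of the moment problem \cite{MCI}. Ensembles of this type resemble a crystal more than a fluid \cite{BBP}. The letter \cite{CM} closes by posing the problem of the $q$-Laguerre gap probability. Chen and Eriksen \cite{CE} raised it again, and predicted that $-\ln E_\bt(0,s)$ is of order $s^{2\gamma}$ for the potentials $x^\gamma$, $0<\gamma<1/2$. The closest theorem is that of Claeys, Krasovsky and Minakov \cite{CKM}, for $\bt=2$ and the weights $e^{-|x|^{2\gamma}}$ on the line. It is obtained by Riemann--Hilbert methods, and for those weights it is more precise than what we prove. We know of no earlier theorem on large gaps for the $q$-Laguerre weight, or for weak confinement with $\bt\ne2$.

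In this paper we solve the $q$-Laguerre problem through order $\ln s$ for every $\bt>0$. We do so by determining when weak confinement occurs and how accurate the fluid is when it does.

Put $\kappa=1-\bt/2$. The ensemble of $N$ levels with weight $w$ has density
\[
\frac1{Z_N[w]}\prod_{i<j}(x_j-x_i)^\bt\prod_i w(x_i),\qquad x_1<\dots<x_N .
\]
The levels will not be rescaled. For a weight on $(0,\infty)$ we write $Z_N(s)=Z_N[w1_{(s,\infty)}]$ and
\[
E_\bt(0,s)=\lim_{N\to\infty}Z_N(s)/Z_N(0).
\]
The limit exists by Lemma \ref{comp} below. Theorem \ref{T1} shows, for any weight with finite moments, that the levels stay apart as $N\to\infty$ exactly when the polynomials are not dense in $L^\bt(w)$.

The fluid is studied for the weights
\begin{equation}\label{class}
w(x)=x^\alpha e^{-u(x)},\qquad u'(x)=\int_{[0,\infty)}\frac{d\nu(t)}{x+t},\qquad \int\frac{d\nu(t)}{\sqrt{1+t}}<\infty ,
\end{equation}
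where $x>0$ and $\nu$ is a positive measure of infinite mass. This class contains $u=x^\gamma$ for $0<\gamma<1/2$. It also contains the $q$-Laguerre weight
\begin{equation}\label{qL}
w(x)=\frac{x^\alpha}{(-x;q)_\infty},\qquad (a;q)_\infty=\prod_{k\ge0}(1-aq^k),\qquad \nu=\sum_{k\ge0}\delta_{q^{-k}} .
\end{equation}
(For the normalization of \cite{CM}, replace $s$ by $(1-q)s$ in our formulas.) With a wall at $s$, the fluid in the potential $u$ has, at distance $x$ from the wall, the density
\begin{equation}\label{sigma}
\sig(x)=\frac{h(x)}{\pi\bt\sqrt x},\qquad h(x)=\int\frac{\sqrt{s+t}}{x+s+t}\,d\nu(t).
\end{equation}
Define
\begin{equation}\label{meta}
m(s)=\sqrt s\,h(0),\qquad \eta(s)=-\frac{\sqrt s}{\pi}\int_0^\infty\frac{h'(x)}{h(x)}\frac{dx}{\sqrt x}.
\end{equation}
Since $0\le-h'/h\le1/(x+s)$, we have $0\le\eta\le1$. Theorem \ref{T2} states that if the weight (\ref{class}) is integrable at the origin, then for almost every $s>0$
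\[
-s\,\partial_s\ln E_\bt(0,s)=\frac1{2\bt}\,(m-\alpha-\kappa\eta)^2+O(1),
\]
with an error bound independent of both $s$ and $\nu$. The term $\kappa\eta$ is the formal contribution of Dyson's entropy $\kappa\int\sig\ln\sig$. Theorem \ref{T3} gives the $q$-Laguerre expansion for fixed $q$, $\alpha>-1$ and $\bt>0$. Its first term is $-\ln E_\bt\sim(\ln s)^3/(6\bt\ln^2q)$.

Several of our tools are borrowed. Loop equations are used as in \cite{Joh,BMP}, and they are combined with positive association in \cite{LZ}. Random Lagrange interpolation is due to Ameur \cite{Ameur}. The facts on polynomial approximation follow classical arguments \cite{Akh}. The splitting of a quasi one-dimensional partition function into blocks has a counterpart in \cite{JLS}. The step which makes the errors independent of $\nu$ is a Wiener--Hopf factorization of the loop equation.

\head{Comparison Of Ensembles}
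Write $X(f)=\sum_if(x_i)$ and $p_b(x)=b/(x+b)$.

\begin{lemma}\label{comp}
Consider weights on $(0,\infty)$ with finite, nonzero partition functions.

(i) If $w_1(x)w_2(y)\ge w_1(y)w_2(x)$ for $x<y$, the ordered levels of $w_1$ are stochastically smaller than those of $w_2$.

(ii) For a fixed weight, $(x_1,\dots,x_k)$ decreases stochastically as $N$ increases.

(iii) If $f$ is real and $|f'(x)|\le b/(x+b)^2$ for some $b>0$, then
\[
\ln\EE\,e^{t(X(f)-\EE X(f))}\le|t|+t^2/2\bt\qquad(t\in\mathbb R).
\]
\end{lemma}

\noindent{\it Proof.} If two probability densities satisfy $\varrho_1(x\wedge y)\varrho_2(x\vee y)\ge\varrho_1(y)\varrho_2(x)$, the first is stochastically smaller \cite{Preston}. Each factor $(x_j-x_i)_+^\bt$ satisfies this lattice inequality, because $t_+^\bt$ is log-concave. This gives (i). Conditioning on the top level $y$ multiplies the weight of the others by the decreasing function $(y-x)_+^\bt$, which gives (ii).

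For (iii) use the variable $v=x/(x+b)$. The $v_i$ form an ensemble with some weight $\hat w$ on $(0,1)$, and $|df/dv|\le1$. Let $v'_i$ be the levels for $\hat we^{tf}$, and let $k=\lceil|t|/\bt\rceil$. If $k<N$, condition on the top $k$ of the $v_i$ and the bottom $k$ of the $v_i'$. Since $\partial_v\ln(y-v)^\bt\le-\bt$ for $0<v<y<1$, part (i) shows that $v_i$ is stochastically smaller than $v'_{i+k}$. The two ensembles may be exchanged, so their mean counting functions differ by at most $k$. This is trivial if $k\ge N$. Thus the tilt changes $\EE X(f)$ by at most $1+|t|/\bt$. Integrate in $t$. $\Box$

\smallskip
We shall also integrate by parts. Let $w=e^{-U}$ on $(x_0,\infty)$, let $\rho_N$ be the level density at $x_0$, and let $\xi[x,y]=(\xi(x)-\xi(y))/(x-y)$, with $\xi[x,x]=\xi'(x)$. The joint density is absolutely continuous in each variable. So, when there is no boundary term at infinity,
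\begin{equation}\label{ibp}
\xi(x_0)\rho_N=\EE\Big[X(U'\xi)-\kappa X(\xi')-\frac\bt2\sum_{i,j}\xi[x_i,x_j]\Big].
\end{equation}

\head{Weak And Strong Confinement}
In this section $w\ge0$ is any measurable function on $\mathbb R$ with $\int w>0$ and all moments finite.

\begin{theorem}\label{T1}
Let $\bt>0$.

(a) If the polynomials are dense in $L^\bt(w)$, the number of levels in any interval $I$ with $\int_Iw>0$ tends to infinity in probability.

(b) If they are not dense, then for each bounded interval the mean number of levels stays bounded, and the probability that it is empty stays away from zero.

(c) In case (b), if $w$ is positive on $(0,\infty)$ and zero elsewhere, the levels converge in law to a locally finite configuration, and for every $\epsilon>0$
\begin{equation}\label{T}
\inf_N\PP\Big(\sum_j1/x_j\le\epsilon\Big)>0 .
\end{equation}
\end{theorem}

\noindent{\it Proof.} Put $D(z)=\prod(z-x_j)$ and $F=\sum(1+x_j^2)^{-1}$. Let $L_k$ be the Lagrange polynomials of the nodes $x_j$, and set
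\[
K_N(z)=\frac{Z_{N-1}[w]}{Z_N[w]}\,\EE_{N-1}|D(z)|^\bt ,
\]
so that $K_Nw$ is the level density. Multiplying the Vandermonde determinant by $L_k(z)$ replaces $x_k$ by $z$. Hence $\EE\sum_kf(x_k)|L_k(z)|^\bt=K_N(z)\int fw$. For a polynomial $P$ of degree less than $N$,
\[
P(z')\frac{D(z)}{D(z')}=\sum_kP(x_k)L_k(z)\frac{z-x_k}{z'-x_k}.
\]
Suppose that $|z-x|\le\Lambda|z'-x|$ on the support of $w$. The sum is then at most $\Lambda F\max_k(1+x_k^2)|P(x_k)L_k(z)|$, and so
\begin{equation}\label{lag}
|P(z')|^\bt\;\EE\left|\frac{D(z)}{F\,D(z')}\right|^\bt\le\Lambda^\bt K_N(z)\int|(1+x^2)P|^\bt w .
\end{equation}

\step{Part (a).} Suppose that, along a subsequence, $I$ holds at most $k$ levels with probability bounded below. Choose $k+1$ disjoint open subintervals whose middle thirds have positive weight. One of them, $J$, is empty with probability bounded below along a further subsequence. Let $J'$ be its middle third, and use (\ref{lag}) for the ensemble with weight $w1_{J^c}$. For that ensemble $\int_JK_Nw\le C$, because this integral is the ratio of the original probabilities of one level and of no level in $J$.

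For $z\in J'$ and $d=|J|/6$,
\[
\frac{D(z)^2}{D(z+d)D(z-d)}=\prod_j\Big(1-\frac{d^2}{(z-x_j)^2}\Big)^{-1}\ge e^{2cF}.
\]
Take $P=1$ and $z'=z\pm d$ in (\ref{lag}), and integrate against $w$ over $J'$. This gives $\EE(e^{cF}/F)^\bt\le C$, whence $\EE F\le C$ and $\EE F^{-\bt}\ge c$. Taking $z'=z$ now gives
\[
\int_{J'}|P|^\bt w\le C\int_{J^c}|(1+x^2)P|^\bt w
\]
for every polynomial. The closure of $(1+x^2)\mathbb C[x]$ therefore contains no nonzero function supported in $J'$, and has infinite codimension. If the polynomials were dense, its codimension would be at most two.

\step{Part (b).} We first check that the closure of the polynomials has infinite codimension. For $\bt<1$ this holds because $L^\bt$ of a nonatomic measure has no nonzero continuous linear functional \cite{Day}. For $\bt\ge1$, take a real $\psi\ne0$ in the dual space which annihilates the polynomials, and put $H(z)=\int\psi w\,dx/(x-z)$. Then
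\[
|P(z)H(z)|=\Big|\int\frac{P\psi w}{x-z}\,dx\Big|\le\frac{C\|P\|}{|\im z|}.
\]
In each half-plane $H$ is a nonzero function of bounded type, so $\ln|H|$ is area integrable over bounded sets. Subharmonicity of $\ln|P|$ gives $|P|\le C\|P\|$ on each disc. The closure thus consists of entire functions, and the claim follows.

The functions $P/(x+i)^k$ differ from polynomials by a space of dimension $k$, so they are not dense. Equivalently, the polynomials are not dense for the weight $|x+i|^{-k\bt}w$. Taking $k\bt\ge2$, we deduce that for each nonreal $z$
\begin{equation}\label{bpe}
|P(z)|^\bt\le C_z\int|P|^\bt\frac{w\,dx}{1+x^2}.
\end{equation}
Indeed, otherwise there are $P_n\to0$ for that weight with $P_n(z)=1$, and $(1-P_n)/(x-z)\to1/(x-z)$. The closure is then invariant under multiplication by $1/(x-z)$ and its conjugate, and the Stone--Weierstrass theorem makes it the whole space.

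Applying (\ref{bpe}) to $D$ gives $K_N(z)\le C_z\EE F$. Since $|D(2i)/D(i)|\ge2^F$, Eq.~(\ref{lag}) yields $\EE(2^F/F)^\bt\le C\,\EE F$. The left side is at least $c(\EE F)^2$, so $\EE F$ is bounded. This is the first assertion. Next,
\[
\ln|D(i\pm1)/D(i)|=\mp G+O(F),\qquad G=\sum_j\frac{x_j}{1+x_j^2},
\]
so (\ref{lag}) shows that $G$ is tight.

Fix $R>0$. With probability at least $1/2$, the number of levels in $[-R,R]$ and the sums of $1/x_j$ and $1/x_j^2$ over the other levels are bounded in modulus by a constant. Given those other levels, the inner ones have weight $w(x)\prod_{|x_j|>R}(1-x/x_j)^\bt$. The product is bounded above on $[-R,R]$ and below on $[-R/2,R/2]$. Hence, with conditional probability bounded below, all inner levels lie in any prescribed subset of $[-R/2,R/2]$ of positive weight. The support of $w$ is unbounded, by Weierstrass's theorem, so for large $R$ this subset can avoid any given bounded interval.

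\step{Part (c).} By Lemma \ref{comp}(ii), the ensembles can be coupled so that each $x_j$ decreases with $N$. Since $\sum1/(1+x_j)\le F+G$ is tight, this sum is finite in the limit. For large $R$ we therefore have $\sum1/(R+x_j)\le\epsilon/10$ with probability at least $1/2$, for all $N$. On this event there are at most $\epsilon R/5$ inner levels, and $\sum_{x_j>R}1/x_j\le\epsilon/5$. Placing the inner levels in $(R/4,R/2)$ as above proves (\ref{T}). $\Box$

\smallskip
A weight on $(0,\infty)$ is in case (b) for every $\bt$ if it satisfies Krein's condition
\[
\int_0^\infty\frac{|\ln w(x)|}{\sqrt x\,(1+x)}\,dx<\infty .
\]
To see this, bound $\ln|P(z)|$ by its mean against the harmonic measure of $\mathbb C\setminus[0,\infty)$ and use Jensen's inequality. This gives (\ref{bpe}), hence the conclusions of (b), and these exclude (a). The weights (\ref{class}) satisfy Krein's condition.

At $\bt=2$, case (b) is indeterminacy of the moment problem, by a theorem of M.~Riesz \cite{Akh}. For other $\bt$ the two notions differ, since the transition can be placed at any $\bt_c\in(0,\infty)$. Take $e^{-x}$ on $(0,\infty)$, and for each $k\ge1$ add a mass $e^{-\bt_ck^2/2}$ spread uniformly over $[e^k,e^k+\exp(-e^k)]$.

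For $\bt>\bt_c$, interpolate at the points $e^k+t\exp(-e^k)$. The Lagrange polynomials are $O(e^{-k^2/2+Ck})$ on $[0,1]$. Averaging over $0<t<1$ gives $\sup_{[0,1]}|P|\le C\|P\|$, so we are in case (b).

For $\bt<\bt_c$, let $D_*=\prod_{k\ge1}(1-xe^{-k})$. Its partial products, multiplied by a fixed polynomial $P$, converge to $PD_*$ in $L^\bt(w)$ by dominated convergence. The weight $|(x-i)D_*|^\bt w$ has exponential tails, so polynomials are dense for it and approximate $1/(x-i)$. Thus $\|PD_*\|$ can be made arbitrarily small with $P(i)=1$. Then (\ref{bpe}) fails, and we are in case (a).

\head{Equilibrium Density}
We return to (\ref{class}), with $\alpha$ any real number and a wall at $s>0$. Until Theorem \ref{T2}, distances are measured from the wall. The levels then lie in $(0,\infty)$, the measure $\nu$ is carried by $[s,\infty)$, and
\[
U'(x)=u'(x)-\frac\alpha{x+s},\qquad u'(x)=\int\frac{d\nu(t)}{x+t},\qquad h(x)=\int\frac{\sqrt t\,d\nu(t)}{x+t}.
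\]
Constants depend only on $\alpha$ and $\bt$. We begin with a {\it neutral} system, in which $\nu$ has compact support and total mass $\bt N+|\alpha|+1$. Put
\begin{equation}\label{g0}
g(z)=\sum_i\frac z{z-x_i},\qquad g_0(z)=\int\frac{z\,\sig(x)}{z-x}\,dx=\frac1\bt\int\frac{\sqrt{-z}\;d\nu(t)}{\sqrt{-z}+\sqrt t},
\end{equation}
and let $\bar g=\EE g$ and $\delta=\bt(\bar g-g_0)$. Note that $g(-b)=X(p_b)$.

\begin{lemma}\label{local}
In a neutral system, $|\delta(z)|\le C$ for $|\arg(-z)|\le\pi/4$.
\end{lemma}

\noindent{\it Proof.} The local density at distance $b$ is measured by
\[
\mu(b)=\sqrt b\,h(b)=\int\frac{\sqrt{bt}}{b+t}\,d\nu(t).
\]

\step{A rough bound.} Let $n_b=\nu[0,b]$ and $k=\min(N,\lceil(n_b+|\alpha|)/\bt\rceil)$. Given the lowest $k$ levels, the others (if any) form an ensemble whose potential has derivative at most $\int_{t>b}d\nu(t)/(x+t)$. Let $\chi(r)$ be the conditional mean of $\sum_{i>k}p_r(x_i)$. Use (\ref{ibp}) with $\xi=x/(x+r)$. Its left side vanishes, either because $\xi(0)=0$ or because the weight vanishes at $x_k$. Since $0\le\xi\le1$ and $\kappa\ge-\bt/2$,
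\[
\frac\bt2\big(\chi(r)^2-\chi(r)\big)\le r\int_{t>b}\chi(t)\,\frac{d\nu(t)}t .
\]
The finite number $\Lambda=\sup_{r\ge b}\chi(r)\sqrt{b/r}$ therefore satisfies $\Lambda^2\le\Lambda+4\Lambda\mu(b)/\bt$. Hence
\[
\EE\sum_{i>k}\frac b{x_i+b}\le1+\frac4\bt\mu(b).
\]

Next let $k'=\max(0,\lfloor(n_b-|\alpha|-2)/\bt\rfloor)$, which is less than $N$. Given the levels above $x_{k'}$, the reciprocals $y_i=1/x_i$, $i\le k'$, form an ensemble. For $k'\ge1$ its potential has derivative at most
\[
\frac{2+\bt(k'-1)+|\alpha|-n_b}y+\int_{t\le b}\frac{d\nu(t)}{y+1/t}\le\int_{t\le b}\frac{d\nu(t)}{y+1/t}.
\]
The same argument, with $1/b$ in place of $b$, gives $\EE\sum_{i\le k'}x_i/(x_i+b)\le1+4\mu(b)/\bt$.

By neutrality, $k$ and $k'$ both equal $n_b/\bt+O(1)$. Put $W=\bt\bar g-zu'(z)$. At $z=\pm ib$ we have $zu'(z)=n_b+O(\mu(b))$ and $\bt g_0(z)=n_b+O(\mu(b))$. The two bounds thus give
\begin{equation}\label{rough}
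|W(z)|+|\delta(z)|+|z\bar g'(z)|\le C(1+\mu(b)),\qquad z=\pm ib .
\end{equation}

\step{The loop equation.} Take $\xi=zx/(z-x)$ in (\ref{ibp}), and write $V=zU'(z)$. Then
\[
\frac\bt2\EE g^2+\kappa(\bar g-z\bar g')-V\bar g+R=0,\qquad R(z)=\int\frac{z\,\bar g(-t)}{z+t}\,d(\nu-\alpha\delta_s)(t).
\]
By Lemma \ref{comp}(iii), $\EE g^2=\bar g^2+O(1)$ on the imaginary axis. Completing the square and using (\ref{rough}), we find there
\[
W^2=(V-\kappa)^2-2\bt R+O(1+\mu(|z|)).
\]
In the upper half-plane, (\ref{g0}) gives $W_0:=\bt g_0-zu'=-i\sqrt z\,h(z)$, and $\delta=W-W_0$. Define $S=i-W-W_0$ there, and $S(\bar z)=\overline{S(z)}$ below. Then on the imaginary axis
\begin{equation}\label{WH}
\delta S=\mathcal B+O(1+\mu(|z|)),\qquad \mathcal B=-zh^2-(V-\kappa)^2+2\bt R .
\end{equation}
The function $\delta$ is analytic and bounded in the left half-plane, and $\mathcal B$ is analytic and bounded in the right half-plane. These two bounds may depend on the system, and serve only to justify a contour integration.

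\step{Factorization.} For $\im z>0$ we have $\im W\le0$, so
\[
\im S(z)\ge1+\re\big(\sqrt z\,h(z)\big)\ge1 .
\]
Together with (\ref{rough}) this gives $|S(ib)|\asymp1+\mu(b)$. As $S$ maps the upper half-plane into itself, it has the exponential representation \cite{SSV}
\[
S(z)=|S(i)|\exp\int_{\mathbb R}\Big(\frac1{x-z}-\frac x{1+x^2}\Big)\omega(x)\,dx,\qquad \omega(x)=\frac1\pi\arg S(x+i0)\in[0,1].
\]
Write $S=S_+S_-$, where $S_+$ is the exponential of the integral over $(0,\infty)$. Then $S_+$ is analytic and zero-free off $[0,\infty)$, and $S_-$ is so off $(-\infty,0]$. Since $0\le\omega\le1$,
\begin{equation}\label{Splus}
\ln|S_+(z)|=-\int_1^{|z|}\omega(x)\frac{dx}x+O(1)\qquad(\re z\le0).
\end{equation}
In the same way, for $\re z\ge0$,
\[
|1/S_-(z)|\asymp|1/S_-(i|z|)|\le|S_+(i|z|)| .
\]

The harmonic function $\re\sqrt{-iS}$ lies between $|S/2|^{1/2}$ and $|S|^{1/2}$, and it dominates the Poisson integral of its boundary values. Hence $\int_b^{2b}|S(x+i0)|^{1/2}dx\le Cb\,|S(ib)|^{1/2}$. It follows that $|S|\le C(1+\mu(b))$ on at least half of $[b,2b]$. Almost everywhere on that interval, $\im S\ge1+\mu(b)/\sqrt2$. So $c\le\omega\le1-c$ on at least half of every interval $[b,2b]$. By (\ref{Splus}) there is an $\epsilon>0$, depending only on $\alpha$ and $\bt$, such that in the closed left half-plane
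\begin{equation}\label{ratio}
|S_+(\zeta)/S_+(z)|\le C\max(r^{-\epsilon},r^{-1+\epsilon}),\qquad r=|\zeta/z| .
\end{equation}

Dividing (\ref{WH}) by $S_-$ gives $\delta S_+-\mathcal B/S_-=\mathcal ES_+$ on the imaginary axis, with $|\mathcal E|\le C$. In its own half-plane, each term on the left is $O(|z|^{-\epsilon})$ at infinity and $O(|z|^{-1+\epsilon})$ at the origin. Cauchy's formula therefore removes $\mathcal B$:
\[
\delta(z)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\mathcal E(\zeta)\,\frac{S_+(\zeta)}{S_+(z)}\,\frac{d\zeta}{\zeta-z}\qquad(\re z<0).
\]
In the stated sector, (\ref{ratio}) bounds this by $C\int_0^\infty\max(r^{-\epsilon},r^{-1+\epsilon})\,dr/(1+r)$, which is finite. $\Box$

\head{Asymptotic Spacing}
The derivative $-\partial_s\ln Z_N(s)$ is the level density $\rho_N$ at the wall. We compute it in a neutral system from (\ref{ibp}), with $\xi=h(0)/h$. This $\xi$ grows linearly and the density decays at least like $x^{-1-\bt}$, so infinity contributes nothing. Write $\sig(f)=\int f\sig\,dx$. The choice of $\xi$ gives
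\[
\bt\int\xi[x,y]\,\sig(y)\,dy=\frac{\xi(x)}\pi\int_0^\infty\frac{h(y)-h(x)}{x-y}\frac{dy}{\sqrt y}=u'(x)\xi(x),
\]
and also
\[
\sig(u'\xi)=\frac{m^2}{\bt s},\qquad \sig(\xi')=\frac{m\eta}{\bt s},\qquad \sig\Big(\frac\xi{x+s}\Big)=\frac m{\bt s}.
\]
With $\phi=X-\sig$, Eq.~(\ref{ibp}) becomes the exact identity
\begin{equation}\label{contact}
\rho_N=\frac{m^2-2m(\alpha+\kappa\eta)}{2\bt s}-\EE\Big[\kappa\,\phi(\xi')+\alpha\,\phi\Big(\frac\xi{x+s}\Big)+\frac\bt2\iint\xi[x,y]\,d\phi\,d\phi\Big].
\end{equation}

If $h(y)$ is a nonzero Stieltjes function, so is $1/(yh(y))$ \cite{SSV}. Apply this in the variable $y=x+s$. It gives a probability measure $\tau$ on $[s,\infty]$ such that, with $p_\infty=1$,
\[
\frac{\xi(x)}{x+s}=\frac1s\int p_t(x)\,d\tau(t),\qquad \xi[x,y]=\frac1s\int\Big(1-\frac st\Big)p_t(x)p_t(y)\,d\tau(t).
\]
Now $\bt\,\EE\phi(p_t)$ and $\bt\,\EE\phi(p_t^2)$ are the values of $\delta$ and $\delta-z\delta'$ at $z=-t$. Both are $O(1)$, by Lemma \ref{local} and Cauchy's estimate. Lemma \ref{comp}(iii) then gives $\EE[\phi(p_t)^2]=O(1)$. For $t=\infty$ these bounds follow from neutrality. The expectation in (\ref{contact}) is thus $O(1/s)$, and
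\begin{equation}\label{neutral}
s\rho_N=\frac1{2\bt}(m-\alpha-\kappa\eta)^2+O(1).
\end{equation}

It remains to remove neutrality. Let $\nu$ be as in (\ref{class}), and let $\nu_N$ consist of its first $\bt N+|\alpha|+1$ units of mass. By Lemma \ref{comp}, the mean $\bar p(N,\nu)=\EE X(p_b)$ increases with $N$ and with $\nu$. Therefore
\[
\bar p(N,\nu_N)\le\bar p(N,\nu)=\lim_{N'\to\infty}\bar p(N,\nu_{N'})\le\lim_{N'\to\infty}\bar p(N',\nu_{N'}).
\]
The sequences $\bar p(N,\nu_N)$ and $\bar p(N,\nu)$ thus increase to a common limit $\bar p_b$. By Lemma \ref{local},
\begin{equation}\label{pbar}
\bar p_b=\frac1\bt\int\frac{\sqrt b\;d\nu(t)}{\sqrt b+\sqrt t}+O(1).
\end{equation}
Taking $\xi=1$ in (\ref{ibp}) gives $\rho_N=\int\EE X(p_t)\,d(\nu-\alpha\delta_s)(t)/t$, and likewise with $\nu_N$ in place of $\nu$. By monotone convergence, both wall densities tend to the same limit $\rho(s)$. By (\ref{pbar}) they are bounded, locally uniformly in $s$. The quantities $m$ and $\eta$ of $\nu_N$ tend to those of $\nu$ by dominated convergence. Passing to the limit in (\ref{neutral}), and using Theorem \ref{T1} for the last assertion, we have proved the following.

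\begin{theorem}\label{T2}
Let $\bt>0$ and $\alpha\in\mathbb R$. There is a constant $C(\alpha,\bt)$ such that, for every weight (\ref{class}) and all $0<s_1<s_2$,
\[
\lim_{N\to\infty}\ln\frac{Z_N(s_1)}{Z_N(s_2)}=\int_{s_1}^{s_2}\rho(s)\,ds,\qquad
\Big|s\rho(s)-\frac{(m(s)-\alpha-\kappa\eta(s))^2}{2\bt}\Big|\le C(\alpha,\bt).
\]
If $w$ is integrable at the origin, then $E_\bt(0,s)>0$ for all $s$, and $\rho=-\partial_s\ln E_\bt(0,s)$ almost everywhere.
\end{theorem}

For $u=x^\gamma$ with $0<\gamma<1/2$, we have $d\nu=\pi^{-1}\gamma\sin(\pi\gamma)\,t^{\gamma-1}dt$. Then $m=c_\gamma s^\gamma$, with $c_\gamma=\gamma\Gamma(\frac12-\gamma)/(\sqrt\pi\,\Gamma(1-\gamma))$, and $\eta=\eta_\gamma$ does not depend on $s$. Thus for $\alpha>-1$ and every $\bt>0$,
\[
-\ln E_\bt(0,s)=\frac{c_\gamma^2}{4\bt\gamma}\,s^{2\gamma}-\frac{c_\gamma(\alpha+\kappa\eta_\gamma)}{\bt\gamma}\,s^\gamma+O(\ln s).
\]
This proves the prediction of \cite{CE} for this range of $\gamma$, and supplies its coefficient and the next term.

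\head{Free Energy Of The $q$-Laguerre Ensemble}
For the weight (\ref{qL}), Theorem \ref{T2} determines $\ln E_\bt$ up to $O(\ln s)$. The term of that order depends on the discreteness of the levels, and we now compute it. Fix $0<q<1$, $\alpha>-1$ and $\bt>0$, and put $\lambda=\ln(1/q)$. From here on, constants may depend on these parameters, but not on $N$ or $s$.

\step{The crystal.} The function $\Theta(x)=(-x;q)_\infty(-q/x;q)_\infty$ satisfies $\Theta(q/x)=\Theta(x)$ and $\Theta(x/q)=(x/q)\Theta(x)$. For real $a$ define
\begin{equation}\label{Bn}
B_n(a)=e^{-Q_n(a)}Z_n[x^a/\Theta],\qquad Q_n(a)=\frac\lambda2\sum_{k=0}^{n-1}\big(a+\tfrac12+\bt k\big)^2 .
\end{equation}
The substitution $x\to x/q$ shows that the continuous function $B_n$ has period one. Put also $v_\theta(x)=(1+x)^{-\theta}/(-x;q)_\infty$.

\begin{lemma}\label{crystal}
Uniformly in $n$, $n'$, real $a$ and $0\le\theta\le\bt$,
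\begin{align}
B_{n+n'}(a)&\asymp B_n(a)\,B_{n'}(a+\bt n),\label{add}\\
Z_n[x^{a'}v_\theta]&\asymp e^{Q_n(a'-\theta)}B_n(a'-\theta)\qquad\text{for }a'\in\{\alpha,-\kappa\}.\label{cmp}
\end{align}
The limit $\mathcal F_\bt=\lim n^{-1}\ln B_n(\alpha)$ exists. For rational $\bt$, $\ln B_n(\alpha)=n\mathcal F_\bt+O(1)$.
\end{lemma}

\noindent{\it Proof.} Consider the weights $x^{a'}v_\theta$, and the weights $x^a/\Theta$ with $a$ in a compact set. For $K$ large, each has an increasing ratio to the single weight $x^{\min(\alpha,-\kappa)}v_K$. That weight satisfies Krein's condition. By Lemma \ref{comp}(i), the bound (\ref{T}) holds uniformly for all of them.

The logarithm of the ratio of $x^{a'}v_\theta$ to $x^{a'-\theta}/\Theta$ is $O(1/x)$. By (\ref{T}), the ratio of their partition functions and its reciprocal are both bounded below. This is (\ref{cmp}).

For any weight $w$ on $(0,\infty)$,
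\begin{equation}\label{split}
Z_{n+n'}[w]=Z_n[w]\;Z_{n'}[x^{\bt n}w]\;\EE\prod_{i,j}(1-x_i/y_j)_+^\bt ,
\end{equation}
where the $x_i$ and $y_j$ are independent ensembles with weights $w$ and $x^{\bt n}w$. The product is at most one, and it is at least $2^{-\bt}$ when $\sum x_i\sum1/y_j\le1/2$. In proving (\ref{add}) we may assume $0\le a+\bt n<1$, by periodicity. For $w=x^a/\Theta$, the points $q/x_i$ have weight $x^{\bt-2-a-\bt n}/\Theta$. So (\ref{T}) applies both to them and to the $y_j$. Since $Q_{n+n'}(a)=Q_n(a)+Q_{n'}(a+\bt n)$, Eq.~(\ref{add}) follows.

By (\ref{add}), for each $n_0$,
\[
\ln B_n(\alpha)=\sum_{0\le j<n/n_0}\ln B_{n_0}(\alpha+j\bt n_0)+O(n/n_0)+O_{n_0}(1).
\]
Averages of a continuous function along a rotation converge. The upper and lower limits of $n^{-1}\ln B_n(\alpha)$ therefore differ by $O(1/n_0)$, and so they agree. If $\bt d$ is an integer for some integer $d\ge1$, then $\ln B_{dk}(\alpha)$ is additive in $k$ up to a bounded error. This gives the last claim. $\Box$

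\step{Scaling.} Let $s$ be large. Define integers $M,n$ and numbers $r,A,\theta$ by
\[
r=sq^M\in(q,1],\qquad M-\alpha=A+\theta,\qquad A=\bt n+\kappa,\qquad 0\le\theta<\bt .
\]
Put
\[
\tilde w=x^{-A}v_\theta,\qquad f(x)=\sum_{j=1}^M\ln(1+q^j/x)-\theta\ln(1+1/x).
\]
Then $w(q^{-M}x)=q^{M(M+1)/2-M\alpha}\,\tilde w(x)e^{-f(x)}$, and so
\begin{equation}\label{scale}
Z_N(s)=e^{Q_N(\alpha)-Q_N(\alpha-M)}\;\tilde Z_N(r)\;\tilde\EE\,e^{-X(f)} .
\end{equation}
Here tildes refer to $\tilde w$, and the expectation is taken with the wall at $r$. The weight $\tilde w$ has the form (\ref{class}) with exponent zero and charges $A\delta_0+\tilde\nu$, where $\tilde\nu=\theta\delta_1+\sum_{k\ge0}\delta_{q^{-k}}$. Although $A\to\infty$, the constants in (\ref{pbar}) and Theorem \ref{T2} do not grow.

Since $|f'|\le C/x^2$, Lemma \ref{comp}(iii) gives $\ln\tilde\EE e^{-X(f)}=-\tilde\EE X(f)+O(1)$. Write $\ln(1+t/x)=\int_r^{r+t}p_b(x-r)\,db/b$. In this range (\ref{pbar}) reads $\bar p_b=n\sqrt b/(\sqrt b+\sqrt r)+O(1)$. With $\Phi(y)=2\ln(\sqrt y+\sqrt{1+y})$ and $c_0=\ln4r$, we obtain
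\begin{equation}\label{mean}
\lim_{N\to\infty}\tilde\EE X(f)=n\sum_{j=1}^M\big[\Phi(rq^{-j})-c_0-j\lambda\big]-n\theta\big[\Phi(r)-c_0\big]+O(1).
\end{equation}

\step{Lowering the wall.} We move the wall from $r$ down to $\epsilon=n^{-4}$. With the wall at $y\le1$, the quantity $m$ equals $A+\tilde m(y)$, where $\tilde m(y)=\int\sqrt{y/(y+t)}\,d\tilde\nu(t)=O(\sqrt y)$. To find $\eta$, write $(x+y)h(x)=a+\psi(x)$, with
\[
a=A\sqrt y,\qquad \psi(x)=\int\frac{(x+y)\sqrt{y+t}}{x+y+t}\,d\tilde\nu(t).
\]
By (\ref{meta}),
\[
A(1-\eta)=\frac1\pi\int_0^\infty\frac a{a+\psi(x)}\,\frac{\psi'(x)\,dx}{\sqrt x},\qquad \psi'(x)=\int\frac{t\sqrt{y+t}}{(x+y+t)^2}\,d\tilde\nu(t).
\]
The atoms of $\tilde\nu$ are geometrically spaced. Hence $\psi'\le C(1+x)^{-1/2}$, $\psi\le C(1+\sqrt x)$, and $\psi\ge c\sqrt x$ for $x\ge1$. For $a\le1$ the integral is therefore $O(1)$. For $a>1$, replacing $a/(a+\psi)$ by the indicator of $x<a^2$ costs $O(1)$. A unit charge at $t\le a^2$ then contributes $\frac12+O(t^{-1}+t^{3/2}a^{-3})$, and one at $t>a^2$ contributes $O(a/\sqrt t)$. Thus
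\[
A(1-\eta)=\lambda^{-1}\ln_+(A\sqrt y)+O(1).
\]
Theorem \ref{T2} now gives
\[
y\rho(y)=\frac{\bt n^2}2+n\,\tilde m(y)+\frac\kappa{\bt\lambda}\ln_+(A\sqrt y)+O(1).
\]
Since $\int_0^r\tilde m\,dy/y=\int\Phi(r/t)\,d\tilde\nu(t)$, integration yields
\begin{equation}\label{wall}
\lim_{N\to\infty}\ln\frac{\tilde Z_N(\epsilon)}{\tilde Z_N(r)}=\frac{\bt n^2}2\ln\frac r\epsilon+n\theta\Phi(r)+n\sum_{k\ge0}\Phi(rq^k)+\frac{\kappa\ln^2n}{\bt\lambda}+O(\ln n).
\end{equation}

\step{The cluster at the wall.} With the wall at $\epsilon$, the lowest $n$ levels separate from the rest. Let $J_n=Z_n[x^{-A}1_{(1,\infty)}]$. As in (\ref{split}),
\begin{equation}\label{sep}
\tilde Z_N(\epsilon)=\epsilon^{-\bt n^2/2}J_n\,Z_{N-n}[x^{-\kappa}v_\theta]\;\EE\prod_iv_\theta(\epsilon x_i)\prod_{i,j}(1-\epsilon x_i/y_j)_+^\bt ,
\end{equation}
where the $x_i$ and $y_j$ are independent ensembles belonging to the two partition functions.

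The reciprocals $1/x_i$ have weight $z^{\bt'-1}$ on $(0,1)$, with $\bt'=\bt/2$. Selberg's integral \cite{For} and Stirling's formula give
\[
J_n=\prod_{j=0}^{n-1}\frac{\Gamma((j+1)\bt')^2\,\Gamma(1+j\bt')}{\Gamma(1+(n+j)\bt')\,\Gamma(\bt')},
\]
\begin{equation}\label{Jn}
-\ln J_n=\bt n^2\ln2+\kappa n(\ln(\bt n)-1)+n\ln\frac{\Gamma(\bt/2)}{2\pi}+O(\ln n).
\end{equation}
By the same integral, the density of the smallest reciprocal is at most
\[
z^{\bt'-1}\,\frac{Z_{n-1}[z^{3\bt'-1}1_{(0,1)}]}{J_n}=z^{\bt'-1}\,\frac{\Gamma((n+1)\bt')\,\Gamma(1+n\bt')}{\Gamma(\bt)\,\Gamma(n\bt')\,\Gamma(1+(n-1)\bt')}\le Cn^\bt z^{\bt'-1}.
\]
So $\sum x_i\le Cn^3$ with probability at least $1/2$. We have $e^{-Cx}\le v_\theta(x)\le1$, and (\ref{T}) holds for the $y_j$. The expectation in (\ref{sep}) therefore lies between $c$ and $1$.

\step{Summing the contributions.} Note that $-\kappa-\theta=\alpha-M+\bt n$. By Lemma \ref{crystal} and the periodicity of $B_n$,
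\[
\frac{Z_{N-n}[x^{-\kappa}v_\theta]}{Z_N(0)}\asymp\frac{e^{Q_N(\alpha-M)-Q_n(\alpha-M)-Q_N(\alpha)}}{B_n(\alpha)} .
\]
Combine this with (\ref{scale})--(\ref{Jn}), and let $N\to\infty$. With $I(s)=\sum_{k\ge0}\Phi(sq^k)$, the result is
\begin{align}
-\ln E_\bt(0,s)={}&Q_n(\alpha-M)+\frac{\bt n^2c_0}2+n\Big[I(s)-(M-\theta)c_0-\frac{\lambda M(M+1)}2\Big]\nonumber\\
&+\kappa n(\ln(\bt n)-1)+n\ln\frac{\Gamma(\bt/2)}{2\pi}+\ln B_n(\alpha)+\frac{\kappa\ln^2n}{\bt\lambda}+O(\ln n).\label{pool}
\end{align}
Since $y\Phi'(y)=(1+1/y)^{-1/2}$, Mellin inversion gives
\[
I(s)=\frac1{2\pi i}\int_{\re z=1/4}\frac{\Gamma(z)\Gamma(\frac12-z)}{\sqrt\pi\,z\,(1-q^z)}\,s^z\,dz .
\]
Move the contour to $\re z=-1/2$, crossing the poles $z_k=2\pi ik/\lambda$. We find
\[
I(s)=\frac{(\ln4s+\lambda/2)^2}{2\lambda}+\frac{\pi^2}{3\lambda}-\frac\lambda{24}+\Pi(s)+O(s^{-1/2}),
\]
where
\begin{equation}\label{Pi}
\Pi(s)=\sum_{k\ne0}\frac{\Gamma(z_k)\Gamma(\frac12-z_k)}{2\pi^{3/2}\,ik}\,s^{z_k}.
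\end{equation}
This function is real and nonconstant, and $\Pi(qs)=\Pi(s)$. The square bracket in (\ref{pool}) is thus
\[
c_0\big(\theta+\tfrac12\big)+\frac{c_0^2}{2\lambda}+\frac\lambda{12}+\frac{\pi^2}{3\lambda}+\Pi(s)+O(s^{-1/2}).
\]
With $\ell_0=\bt n+\theta+\frac12$, we also have
\[
Q_n(\alpha-M)=\frac\lambda2\sum_{k=0}^{n-1}\big(\ell_0-\bt(k+\tfrac12)\big)^2=\frac{\lambda\ell_0^3}{6\bt}-\frac{\lambda\bt^2n}{24}+O(1).
\]
Up to $O(1)$, the terms containing $c_0$ turn $\ell_0^3$ into $\ell^3$, where $\ell=\ell_0+c_0/\lambda$. Finally $n=\ell/\bt+O(1)$, and by (\ref{add}) a bounded change of $n$ alters $\ln B_n$ by $O(1)$. We have proved our main result.

\begin{theorem}\label{T3}
Fix $0<q<1$, $\alpha>-1$ and $\bt>0$. Let $w=x^\alpha/(-x;q)_\infty$, and put
\[
\lambda=\ln\frac1q,\qquad \kappa=1-\frac\bt2,\qquad \ell=\frac{\ln4s}\lambda+\frac{\bt-1}2-\alpha .
\]
With $B_n$ and $\Pi$ defined by (\ref{Bn}) and (\ref{Pi}), as $s\to\infty$,
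\begin{align*}
-\ln E_\bt(0,s)={}&\frac{\lambda\ell^3}{6\bt}+\frac\ell\bt\Big[\kappa(\ln\ell-1)+\Pi(s)+\frac{\pi^2}{3\lambda}+\frac{\lambda(2-\bt^2)}{24}+\ln\frac{\Gamma(\bt/2)}{2\pi}\Big]\\
&+\ln B_{\lfloor\ell/\bt\rfloor}(\alpha)+\frac\kappa{\bt\lambda}\ln^2\ell+O(\ln\ell).
\end{align*}
The term $\ln B_{\lfloor\ell/\bt\rfloor}(\alpha)$ equals $\ell\mathcal F_\bt/\bt+o(\ell)$. For rational $\bt$ it equals $\ell\mathcal F_\bt/\bt+O(1)$.
\end{theorem}

For $\bt=2$ the crystal free energy is explicit. The partition function $Z_n[x^\alpha/\Theta]$ is the Hankel determinant of the moments $B_1(\alpha)e^{\lambda(\alpha+j+1/2)^2/2}$. It reduces to a Vandermonde determinant, giving
\[
B_n(\alpha)=B_1(\alpha)^n\prod_{k=1}^{n-1}\prod_{j=1}^k(1-q^j).
\]
Hence $e^{\mathcal F_2}=B_1(\alpha)(q;q)_\infty$. The $q$-beta integral \cite{AR}
\[
\int_0^\infty\frac{x^\alpha\,dx}{\Theta(x)}=\frac\pi{\sin\pi(\alpha+1)}\,\frac{(q^{\alpha+1};q)_\infty(q^{-\alpha};q)_\infty}{(q;q)_\infty},
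\]
read as a limit for integer $\alpha$, and Jacobi's imaginary transformation then give
\[
e^{\mathcal F_2}=2\pi\,e^{-\pi^2/3\lambda-\lambda/24}\prod_{k\ge1}\big|1-e^{2\pi i\alpha-4\pi^2k/\lambda}\big|^2 .
\]
For the unitary ensemble, therefore,
\begin{equation}\label{unitary}
-\ln E_2(0,s)=\frac{\lambda\ell^3}{12}+\ell\Big[\frac{\Pi(s)}2-\frac\lambda{16}+\sum_{k\ge1}\ln\big|1-e^{2\pi i\alpha-4\pi^2k/\lambda}\big|\Big]+O(\ln\ell).
\end{equation}

\head{Conclusion}
For the weights (\ref{class}), the fluid gives $s\,\partial_s\ln E_\bt$ up to a bounded error, even when the levels remain far apart. This error need not tend to zero. Take the $q$-Laguerre weight with $\bt=2$ and $\alpha=0$, for which $m=sI'(s)=\ell+s\Pi'(s)+O(s^{-1/2})$. Integrating $m^2/4$ over $\ln s$ gives $\lambda\ell^3/12+\ell\,\Pi/2$, plus a positive multiple of $\ell$, plus $O(1)$. The corresponding multiple of $\ell$ in (\ref{unitary}) is negative. For general $\bt$, Theorem \ref{T3} expresses the term missed by the fluid through the free energy of the roughly $\ell/\bt$ sites of crystal which the gap displaces.

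We have not determined the $O(\ln\ln s)$ remainder in Theorem \ref{T3}, and we have no closed form for $\mathcal F_\bt$ when $\bt\ne2$. The constant in Theorem \ref{T2} is independent of $q$, but those in Theorem \ref{T3} are for fixed $q$. An expansion of the latter precision which is uniform as $q\to1$ would describe the crossover to the ordinary Laguerre hard edge.

\end{document}
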